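# Robustness of Public Persuasion with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender commits to a public signal. Several receivers then play a finite extensive game and select the equilibrium she prefers. We ask whether her value survives infinitesimal uncertainty about their utilities on the part of the modeler (*continuity*) or of the sender (*robustness*). With one receiver, the two properties are known to be equivalent and generic. With several, continuity remains generic, but robustness depends on the game tree. For arbitrary trees with two receivers, and for any number of receivers when the order of moves, the pattern of observation and the support of signals are fixed, robustness is generic if and only if no receiver can prevent an information set of another from being reached. In particular, it is generic under simultaneous moves. When such prevention is possible, there are a sender utility and an open set of receiver utilities for which the value is continuous and positive, yet an ignorant sender can guarantee nothing. We also determine her guarantee for every tree and generic utilities. In multistage games with observed actions and no private information, letting her speak before every stage restores generic robustness.

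## 1 Introduction

In Bayesian persuasion, the sender's value is the concavification of her indirect utility (Aumann and Maschler, 1995; Kamenica and Gentzkow, 2011). The formula extends to a sender who addresses a group in public. Each posterior belief defines a game among the receivers, and her indirect utility is her payoff in its best equilibrium.

The formula presumes that the receivers' utilities are known exactly. Motivated by Wilson's (1987) critique of such assumptions, Gradwohl, Hu and Smorodinsky (2026), henceforth GHS, separate two ways of relaxing this one. A model is *continuous* if a modeler who is slightly wrong about the utilities still predicts the sender's value. It is *robust* if a sender who is slightly unsure of them can still obtain that value. For one receiver, GHS prove that the properties coincide and hold generically. They caution that natural economic settings may lie in the exceptional set.

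With two receivers, the exceptional set can have interior.

**Example 1.** A new technology is good or bad with equal probability. An investor decides whether to fund a firm. If he does, its manager chooses between the old and the new technology. The sender, who supplies the new technology, can publicly test it beforehand. Utilities are as follows.

| | No funding | Old | New |
|---|---|---|---|
| Investor | 0 | 1 | −1 |
| Manager | 0 | 0 | 1 if good, −1 if bad |
| Sender | 0 | 0 | 1 |

At beliefs below $1/2$, the manager chooses the old technology. At beliefs above $1/2$ he would choose the new one, so he is not funded. At exactly $1/2$ he can randomize equally, and the investor is willing to fund him. The sender's value is $1/2$.

Now perturb the receivers' utilities slightly, in any direction. The manager's threshold moves a little. A sender who knows the new threshold induces it with probability close to one and obtains about $1/2$, so the model is continuous. A sender who knows only a small interval containing the threshold can guarantee nothing, because each policy has just countably many atoms. Both conclusions persist at all nearby utilities. □

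The sender cannot leave a margin of error, since a manager with a strict preference is useless to her on either side of the threshold. Matters change if the manager must choose without knowing whether he will be funded. His threshold then generically depends on the probability of funding, and a little randomization by the investor keeps him indifferent over an interval of beliefs.

Our main result shows that this difference is decisive. Say that one receiver can *preempt* another if he can prevent one of the other's information sets from being reached. Theorem 1 states that robustness is generic exactly when there is no preemption. It covers all trees with two receivers, and all *staged* trees (Definition 3) with any number of receivers. Staged trees include simultaneous Bayesian games, sequential voting, social learning on networks, and finitely repeated games with perfect or full-support noisy monitoring. For these trees the condition is that nobody observes another receiver's move without noise.

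The harder direction is the positive one. Equilibria of generic games are stable, but the sender chooses the game, and she typically steers the receivers to a degenerate one. We therefore need a statement about *all* games on the tree. Proposition 1 provides it: for the trees in question, every equilibrium outcome is a mixture of limits of stable outcomes of nearby games.

Section 2 presents the model. Section 3 states the classification and derives the ignorant sender's value (Theorem 2). Sections 3.1 and 3.2 give the sufficient and the necessary condition. Section 4 shows that repeated disclosure restores robustness when actions are observed (Theorem 3), and discusses the limits of the results.

### 1.1 Related literature

The definitions of continuity and robustness, and the argument for Lemma 1, are due to GHS. Their genericity result rests on Lipnowski, Ravid and Shishkin (2024), who show that a single receiver's tie-breaking is generically irrelevant. Von Stengel and Zamir (2010) obtain a parallel result for a leader with one follower. These arguments make the desired reply strict. That is unavailable here, because the desired equilibrium may be mixed.

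Denti and Ravid (2023) study generic properties of Bayes correlated equilibria, which correspond to private signals. Celli, Coniglio and Gatti (2019), Doval and Ely (2020) and Makris and Renou (2023) study information design in sequential games with known utilities.

Generic stability of equilibrium goes back to Wu and Jiang (1962), Harsanyi (1973) and Kreps and Wilson (1982). We use the semialgebraic method of Blume and Zame (1994). The closest antecedent we know for Proposition 1 is McKelvey and McLennan (1997), whose count of regular totally mixed equilibria determines which numbers of strategies admit one. Our proof uses the sequence form (von Stengel, 1996) and the link between matroid intersection and spaces spanned by rank-one matrices (Edmonds, 1970; Lovász, 1989). The contrast between exact and noisy observation recalls Bagwell (1995).

## 2 Model and Preliminaries

A *tree* $\Gamma$ is a finite extensive form with perfect recall and no payoffs. Its players are the receivers $i\in N$, and its terminal nodes form the set $Z$. Every information set has at least two actions. The product of the chance probabilities on the path to $z$ is $c(z)>0$.

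A *game* on $\Gamma$ is a payoff vector $g\in\mathcal G:=\mathbb R^{N\times Z}$, and an *outcome* is an element of $\Delta(Z)$. Fix either Nash or sequential equilibrium as the solution concept; Sections 2 and 3 apply to both. Let $O(g)$ be the set of equilibrium outcomes. It is nonempty, and the graph of $O$ is closed and semialgebraic (Kreps and Wilson, 1982; Blume and Zame, 1994).

A *persuasion model* on $\Gamma$ consists of a finite set $\Omega$ of at least two states, a full-support prior $\mu_0$, receiver utilities $u=(u(\omega))_\omega\in\mathcal G^\Omega$, and sender utilities $v(\omega)\in[0,1]^Z$. For a belief $\mu$, write $u(\mu)=\sum_\omega\mu(\omega)u(\omega)$, and similarly $v(\mu)$. We use the sup norm on utilities.

Chance moves are independent of the state. This still accommodates private signals about the state whose support is the same in all states. If $z$ has chance probability $c(z\mid\omega)>0$, multiply all utilities at $(\omega,z)$ by $c(z\mid\omega)/c(z)$ and rescale $v$.

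A *policy* is a Borel distribution $\pi$ over public posteriors with mean $\mu_0$. At posterior $\mu$, the receivers, who know $u$, play the sender's preferred equilibrium of $u(\mu)$. Define

$$V(u,\mu)=\max_{o\in O(u(\mu))}v(\mu)\cdot o,\qquad W(u,\pi)=\int V(u,\mu)\,\pi(d\mu),\qquad \mathrm{Val}(u)=\max_\pi W(u,\pi).$$

Thus $\mathrm{Val}(u)$ is the concavification of $V(u,\cdot)$ at the prior.

### 2.1 Robustness

Suppose the sender knows only that the utilities lie in a set $\Theta$. A *max-min* policy maximizes $\inf_{u'\in\Theta}W(u',\pi)$. A *regret-minimizing* policy minimizes $\sup_{u'\in\Theta}[\mathrm{Val}(u')-W(u',\pi)]$.

**Definition 1.** The model is *continuous* if $\mathrm{Val}$ is continuous at $u$. It is *MM-robust* if for each $\epsilon>0$ there is a ball around $u$ with the following property: whenever $\Theta$ contains $u$ and lies in the ball, each max-min policy $\pi$ satisfies $|W(u',\pi)-\mathrm{Val}(u)|<\epsilon$ for all $u'\in\Theta$. It is *RM-robust* if the same holds for regret-minimizing policies.

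The *guarantee* of an infinitesimally ignorant sender is

$$\mathrm{Guar}(u)=\lim_{\delta\downarrow0}\ \sup_\pi\ \inf_{\|u'-u\|\le\delta}W(u',\pi).$$

**Lemma 1.** MM-robustness and RM-robustness are each equivalent to $\mathrm{Guar}(u)=\mathrm{Val}(u)$, and they imply continuity.

The proof is in Appendix A. From now on we simply say *robust*.

**Definition 2.** A property holds *generically* if it holds on an open set whose complement has Lebesgue measure zero. A tree is *generically robust* if, for every $\Omega$ and generic $u$, the model is robust for all $\mu_0$ and $v$.

**Definition 3.** Receiver $i$ can *preempt* receiver $j\ne i$ if there are two pure strategy profiles, differing only in $i$'s strategy, such that some information set of $j$ has positive probability under the first and zero probability under the second.

A tree is *staged* if it has the following form.

1. The moves occur in a fixed order, each with a fixed mover and a fixed action set.
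2. Before each move, chance draws a possibly trivial signal. Its distribution may depend on the entire past, but its support does not depend on past actions.
3. At each move, the mover sees a given function of the signals drawn so far, and *observes* the actions taken at a given set of earlier moves.

## 3 When Robustness Is Generic

**Theorem 1.** Let $\Gamma$ be an arbitrary tree with two receivers, or a staged tree with any number of receivers. The following are equivalent:

- $\Gamma$ is generically robust.
- No receiver can preempt another.

For staged trees, both are equivalent to the condition that no receiver observes a move of another.

We begin with a result that holds for every tree. It identifies the equilibria on which an ignorant sender can rely.

**Definition 4.** An outcome $o\in O(g)$ is *essential* if each neighborhood of $o$ meets $O(g')$ for all $g'$ sufficiently close to $g$. It is *accessible* if it is a limit of essential outcomes of games converging to $g$. Let $O^*(g)$ be the set of accessible outcomes. Define $V^*$ and $\mathrm{Val}^*$ like $V$ and $\mathrm{Val}$, with $O^*$ in place of $O$.

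At the threshold belief in Example 1, no outcome in which the new technology is used is accessible.

**Theorem 2.** Fix any tree and any $\Omega$. Every model satisfies $\mathrm{Guar}(u)\le\mathrm{Val}^*(u)\le\mathrm{Val}(u)$. For generic $u$, and for all $\mu_0$ and $v$, the model is continuous and

$$\mathrm{Guar}(u)=\mathrm{Val}^*(u).$$

Generically, then, the modeler's ignorance is harmless, while the sender's ignorance changes the function to be concavified.

**Corollary 1.** A tree is generically robust if and only if $O(g)\subseteq\operatorname{conv}O^*(g)$ for every game $g$ on it. Otherwise, for some $\Omega$, $\mu_0$ and $v$, the model is continuous but not robust on a nonempty open set of receiver utilities.

The proofs for this section are in Appendix B.

### 3.1 Sufficient Condition for Generic Robustness

For a behavior strategy of receiver $i$, let $x_i(z)$ be the product of the probabilities of his own actions on the path to $z$. By Kuhn's theorem, these vectors form a polytope $X_i\subseteq\mathbb R^Z$. A profile $x\in X:=\prod_iX_i$ has outcome

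$$\varphi(x)(z)=c(z)\prod_i x_i(z).$$

**Definition 5.** A tree is *identified* if, for all $z$ and all receivers $i\ne j$, the functions $x_i(z)$ and $x_i(z)x_j(z)$ on $X$ are linear functions of $\varphi(x)$.

In words, the behavior of each receiver and of each pair can be read from the outcome, whatever the others do.

**Proposition 1 (Sufficient Condition).** On an identified tree, for every game $g$, every extreme point of $\operatorname{conv}O(g)$ is accessible. Hence identified trees are generically robust.

The proof studies the Jacobian of the receivers' indifference conditions. Suppose it has a kernel along the equilibrium's support for every choice of payoffs. A matroid argument then finds a direction that changes the behavior of at most one receiver on each path and preserves all indifferences. This yields a line segment of equilibrium outcomes, which is impossible at an extreme point. In the remaining case, we enlarge the support by suitable unused best replies and perturb payoffs to make the Jacobian invertible.

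The next lemma connects identification with preemption.

**Lemma 2.**

(a) Identified trees have no preemption.

(b) Without preemption, Nash and sequential equilibrium outcomes coincide.

(c) A tree with two receivers and no preemption is identified.

(d) A staged tree is identified if no receiver observes a move of another. Otherwise it has preemption.

Part (b) is familiar from games with full-support monitoring (Sekiguchi, 1997; Kandori and Matsushima, 1998).

### 3.2 Necessary Condition for Generic Robustness

Example 1 can be embedded in any tree with preemption, and the sender's loss can be made total.

**Proposition 2 (Necessary Condition).** Let $\Gamma$ be any tree in which some receiver can preempt another. There is $\kappa>0$, equal to $1$ if $\Gamma$ has no chance moves, with the following property. For every $\Omega$, $\mu_0$ and $\epsilon\in(0,1)$, there are a state-independent $v$ and a nonempty open set of receiver utilities on which the model is continuous and

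$$\mathrm{Val}(u)\ge(1-\epsilon)^2\kappa,\qquad \mathrm{Guar}(u)=0.$$

Moreover, each policy yields zero at almost every $u$ in this set.

By the last statement, the failure is not an artifact of worst-case reasoning. A Bayesian sender whose belief has a density on this set also obtains zero, however concentrated that density is.

*Proof of Theorem 1.* If there is no preemption, the tree is identified by Lemma 2(c) or (d), and Proposition 1 applies. If there is preemption, Proposition 2 applies. The statement about observation follows from Lemma 2(a) and (d). ∎

## 4 Repeated Disclosure Restores Robustness

In Example 1, the sender could protect herself by testing the technology after the funding decision. She would move the belief to either side of the threshold, with slightly more weight on the low side. Her signal would then replace the manager's randomization. This remedy works in general when actions are public.

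Consider a finite *multistage game with observed actions*. At each nonterminal history $h$, the receivers simultaneously choose a profile $a\in A(h)=\prod_iA_i(h)$, which becomes public. Some action sets may be singletons. There are no chance moves and no private information.

A *dynamic policy* commits the sender to a public message from a finite set before every stage. Its distribution may depend on the state and on past messages and actions. Her payoff from a dynamic policy is her payoff in its best sequential equilibrium. Let $\mathrm{Val}^{\rm dyn}(u)$ be the supremum of these payoffs.

**Theorem 3.** Fix such a multistage game form and any $\Omega$. For generic $u$, and for all $\mu_0$, $v$ and $\epsilon>0$, there are a dynamic policy and $\delta>0$ such that the following holds. Whenever $\|u'-u\|\le\delta$, both the payoff from this policy at $u'$ and $\mathrm{Val}^{\rm dyn}(u')$ are within $\epsilon$ of $\mathrm{Val}^{\rm dyn}(u)$.

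The proof, in Appendix C, applies Proposition 1 to each stage. Since the sender may stay silent after the first message, $\mathrm{Val}^{\rm dyn}(u)$ is at least her one-shot value under sequential equilibrium.

### 4.1 Two Caveats

First, the ignorance we study is that of the modeler and the sender. The receivers know one another's utilities and play the sender's preferred equilibrium. We make no claim about adverse equilibrium selection, which matters on an open set of utilities even in coordination games.

Second, Theorem 1 does not classify all trees with three or more receivers. For these, Corollary 1 is an exact criterion and Propositions 1 and 2 remain valid, but we have no combinatorial characterization. The next example shows that absence of preemption is not enough.

**Example 2.** Chance picks one of three branches. In the first, receiver 1 chooses *in* or *out*. After *in*, receiver 2 chooses *in* or *out*. After two *in*s, receiver 3 chooses $A$, $B$ or $C$. In the second branch only receiver 2 moves, and in the third only receiver 3 moves. Each receiver has a single information set, so there is no preemption.

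Let $p$ and $q$ be the probabilities that receivers 1 and 2 choose *in*, and let $r$ be the strategy of receiver 3. The linear functions of the outcome are spanned by $1$, $p$, $q$, $r_k$ and $pq\,r_k$. Consider the game with expected payoffs

$$p(6q\,r_C-1),\qquad q(6p\,r_B-1),\qquad (pq-\tfrac14)(r_A-r_C).$$

It has the equilibrium $p=q=\tfrac12$, $r=(\tfrac13,\tfrac13,\tfrac13)$. There, the linear function $5pq-p-q$ of the outcome equals $\tfrac14$.

In any game on this tree, receiver 3 compares three affine functions of $pq$. For a dense set of games, their graphs have no common point. Hence every accessible outcome has $r_k=0$ for some $k$.

In our game, an equilibrium with $pq\neq\tfrac14$ has $r_A=1$ or $r_C=1$, and so $p=q=0$. An equilibrium with $pq=\tfrac14$ and $p,q<1$ has $r_B=2q/3$ and $r_C=2p/3$, so all three $r_k$ are positive. Accessible outcomes therefore have $(p,q)\in\{(0,0),(1,\tfrac14),(\tfrac14,1)\}$, where $5pq-p-q=0$. By Corollary 1, the tree is not generically robust. □

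## Appendix A: Two Tools and Proofs for Section 2

*Proof of Lemma 1.* Since $O$ has a closed graph, $V$ is jointly upper semicontinuous. By the portmanteau theorem, so is $W$, where policies carry the weak topology. The set of policies is compact. Hence $\mathrm{Val}$ is attained and upper semicontinuous. Max-min and regret-minimizing policies exist, because an infimum of upper semicontinuous functions is upper semicontinuous.

Suppose $\mathrm{Guar}(u)=\mathrm{Val}(u)$, and let $\eta>0$. There are a policy $\pi$ and a ball around $u$ on which

$$\mathrm{Val}(u)-\eta\le W(u',\pi)\le\mathrm{Val}(u')\le\mathrm{Val}(u)+\eta.$$

This gives continuity. For $\Theta$ inside the ball, a max-min policy yields at least $\mathrm{Val}(u)-\eta$ throughout $\Theta$. The regret of $\pi$ is at most $2\eta$, so a regret-minimizing policy yields at least $\mathrm{Val}(u)-3\eta$. No policy yields more than $\mathrm{Val}(u)+\eta$. Both forms of robustness follow.

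Conversely, taking $\Theta$ to be the whole ball in either definition gives $\mathrm{Guar}(u)\ge\mathrm{Val}(u)-\epsilon$. The inequality $\mathrm{Guar}(u)\le\mathrm{Val}(u)$ is immediate. ∎

Our first tool is a standard device, also used by GHS.

**Completion.** Fix $\eta\in(0,1)$. If a distribution of posteriors has mean $\bar\mu$ close enough to $\mu_0$, then $(\mu_0-(1-\eta)\bar\mu)/\eta$ is a belief. Giving this belief weight $\eta$, and the original distribution weight $1-\eta$, produces a policy. The added posterior contributes a nonnegative payoff.

The second tool uses two facts from Bochnak, Coste and Roy (1998, Chapter 2). Sets defined by first-order formulas from semialgebraic sets are semialgebraic. The boundary of a semialgebraic subset of $\mathbb R^m$ has dimension less than $m$, and so is null.

**Lemma 3.** Let $A\subseteq\mathbb R^m\times\mathbb R^k$ be semialgebraic. Generic $a\in\mathbb R^m$ has the following property. If $(a,b)\in\operatorname{cl}A$ and $B$ is a neighborhood of $b$, then for every $a'$ close enough to $a$, including $a$ itself, there is $b'\in B$ with $(a',b')\in A$.

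*Proof.* For an open ball $B$ with rational center and radius, let $P_B=\{a':(a',b')\in A\text{ for some }b'\in B\}$. If $(a,b)\in\operatorname{cl}A$ and $b\in B$, then $a\in\operatorname{cl}P_B$. So $a$ is interior to $P_B$ unless it lies in $\partial P_B$. The set where the property fails is therefore contained in countably many null sets. It is semialgebraic, so its closure is null as well. ∎

Applying Lemma 3 to the graph of $O$ shows that all equilibrium outcomes of a generic game are essential. Consequently $O^*$ has nonempty values and a closed graph, $O^*\subseteq O$, and equality holds at generic games. As in the proof of Lemma 1, $\mathrm{Val}^*$ is attained and upper semicontinuous. By Carathéodory's theorem, $\mathrm{Val}$ and $\mathrm{Val}^*$ are attained by finitely supported policies.

## Appendix B: Proofs for Section 3

*Proof of Theorem 2.* The inequality $\mathrm{Val}^*\le\mathrm{Val}$ follows from $O^*\subseteq O$.

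For each $\mu$, the map $u'\mapsto u'(\mu)$ is linear and onto. So $V(u',\mu)=V^*(u',\mu)$ for almost every $u'$. Fix a policy $\pi$. By Fubini's theorem, $W(u',\pi)\le\mathrm{Val}^*(u')$ for almost every $u'$. Such $u'$ exist arbitrarily close to $u$, and $\mathrm{Val}^*$ is upper semicontinuous. Hence $\mathrm{Guar}(u)\le\mathrm{Val}^*(u)$.

Now consider the semialgebraic sets

$$A=\{(u,(\mu,o)):o\in O(u(\mu))\},\qquad A^*=\{(u,(\mu,o)):o\text{ is essential in }u(\mu)\}.$$

Neither depends on $\mu_0$ or $v$. Let $u$ have the property in Lemma 3 for both, and fix $\eta\in(0,1)$.

Let weights $\pi_k$, posteriors $\mu_k$ and outcomes $o_k\in O^*(u(\mu_k))$ attain $\mathrm{Val}^*(u)$. Any game $g$ near $u(\mu_k)$ equals $u'(\mu_k)$ for a nearby $u'$, namely $u'(\omega)=u(\omega)+g-u(\mu_k)$. Thus $(u,(\mu_k,o_k))\in\operatorname{cl}A^*$. By Lemma 3, there are $(\mu_k',o_k')$ arbitrarily close to $(\mu_k,o_k)$ with $o'_k$ essential in $u(\mu'_k)$. Fix such pairs sufficiently close. Then, for all $u'$ near $u$,

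$$V(u',\mu_k')\ge v(\mu_k)\cdot o_k-\eta.$$

Completion gives a single policy that yields at least $(1-\eta)(\mathrm{Val}^*(u)-\eta)$ at all these $u'$. Therefore $\mathrm{Guar}(u)=\mathrm{Val}^*(u)$.

For continuity, start instead from $(\pi_k,\mu_k,o_k)$ attaining $\mathrm{Val}(u)$. Applied to $A$, Lemma 3 gives each $u'$ near $u$ its own pairs $(\mu_k',o_k')$ near $(\mu_k,o_k)$ with $o_k'\in O(u'(\mu_k'))$. Completion gives $\mathrm{Val}(u')\ge(1-\eta)(\mathrm{Val}(u)-\eta)$. Together with upper semicontinuity, this proves continuity. ∎

*Proof of Corollary 1.* If the inclusion holds for all games, then $V=V^*$, and Theorem 2 gives generic robustness.

Otherwise, take $o\in O(g)\setminus\operatorname{conv}O^*(g)$. By separation, there are $\bar v\in[0,1]^Z$ and $\beta$ such that $\bar v\cdot o>\beta>\bar v\cdot o'$ for all $o'\in O^*(g)$. Since $O^*$ has a closed graph, the second inequality holds for the accessible outcomes of all games in an open ball around $g$.

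Let $|\Omega|=\dim\mathcal G+1$, let $\mu_0$ be uniform, and let $v(\omega)=\bar v$. Let the games $u(\omega)$ be the vertices of a full-dimensional simplex inside the ball with barycenter $g$. For $u'$ near $u$, we have $\mathrm{Guar}(u')\le\mathrm{Val}^*(u')\le\beta$. On the other hand, $u'(\mu)=g$ at a belief $\mu$ that tends to $\mu_0$ as $u'\to u$. Completion gives $\mathrm{Val}(u')>\beta$ on an open neighborhood of $u$. Intersect this neighborhood with the generic set of Theorem 2. ∎

### B.1 Sufficient Condition Proofs

*Proof of Lemma 2.* (a) Suppose an information set $h$ of $j$ is reached under a pure profile $s$ but not under $(s_i',s_{-i})$. In the latter profile, changing $j$'s action at $h$ leaves the outcome unchanged. But it changes $x_j(z)$ from $1$ to $0$ at any $z$ reached through $h$ under $s$. So $x_j$ is not a function of the outcome.

(b) Without preemption, whether an information set of $j$ has positive probability depends only on $j$'s strategy. Take a Nash equilibrium in behavior strategies. At each information set of $j$, the weights that chance and the other receivers give to its nodes have a positive sum. By perfect recall, consistent beliefs are proportional to these weights.

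Working backward, replace each receiver's choices by optimal ones at the information sets that his own earlier choices exclude. This changes no receiver's weight on any node. It therefore changes neither the outcome nor anyone else's beliefs and continuation payoffs. All other information sets are on the path, where Nash optimality gives sequential rationality.

(c) The product $x_1(z)x_2(z)$ equals $\varphi(x)(z)/c(z)$. By symmetry, it remains to treat $x_1(z)$.

A *sequence* of a receiver is the list of his own choices along a path from the root. Its weight is the product of their probabilities. If an information set follows the sequence $\tau$, the weight of $\tau$ is the sum of the weights of its extensions by the actions at that set. So it suffices to treat the weight $x_1(\sigma)$ of a maximal sequence $\sigma$ of receiver 1. If $\sigma$ is empty, its weight is $1=\sum_z\varphi(x)(z)$.

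Otherwise, let $Z_\sigma$ be the set of terminal nodes that follow the last choice in $\sigma$. Then $x_1(z)=x_1(\sigma)$ on $Z_\sigma$. Since there is no preemption, every pure strategy of receiver 2 has $x_2(z)=1$ for some $z\in Z_\sigma$.

Let $L$ be the span of the functions $x_2(z)$, $z\in Z_\sigma$. We claim that $1\in L$. If not, the weight of receiver 2's empty sequence lies outside $L$. Whenever the weight of $\tau$ lies outside $L$, so does the weight of some extension at each information set following $\tau$. Choosing these actions defines a pure strategy whose compatible sequences all have weights outside $L$. It has $x_2(z)=0$ throughout $Z_\sigma$, a contradiction.

Hence $1=\sum_{z\in Z_\sigma}\lambda_zx_2(z)$ for some coefficients $\lambda_z$, and $x_1(\sigma)=\sum_{z\in Z_\sigma}\lambda_z\varphi(x)(z)/c(z)$.

(d) A terminal node is a pair $(y,a)$ of a possible signal sequence and an arbitrary action sequence. Suppose nobody observes another's move. Then $x_k(y,a)$ depends only on $y$ and on $k$'s own actions $a_k$, and it sums to one over $a_k$. Summing $\varphi(x)(y,a)/c(y,a)$ over the actions of all receivers other than $i$ gives $x_i(y,a)$. Summing over those of all receivers other than $i$ and $j$ gives $x_i(y,a)x_j(y,a)$.

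If $j$ observes a move of $i$, take a profile that prescribes a constant action at each move, and change the action at the observed move. The information sets of $j$ that recorded the original action are no longer reached. ∎

The next proof uses the following form of the matroid intersection theorem.

**Fact (Edmonds, 1970).** Let $(a_e,b_e)_{e\in\mathcal E}$ be a finite family of pairs of vectors. The largest size of a subset on which both the $a_e$ and the $b_e$ are linearly independent is

$$\min_{\mathcal E'\subseteq\mathcal E}\big[\operatorname{rank}\{a_e:e\in\mathcal E'\}+\operatorname{rank}\{b_e:e\notin\mathcal E'\}\big].$$

*Proof of Proposition 1.* By Lemma 2(a) and (b), we may work with Nash equilibria. Let $o$ be an extreme point of $\operatorname{conv}O(g)$. Then $o=\varphi(x)$ for an equilibrium $x\in X$. Write $G_i(y)=g_i\cdot\varphi(y)$, which is multilinear in $y$.

Let $F_i$ be the face of $X_i$ consisting of the best replies to $x_{-i}$, and let $F=\prod_iF_i$. Let $S$ be the face of $F$ that contains $x$ in its relative interior. Every face of $F$ is a product $C=\prod_iC_i$. Write $T_C=\bigoplus_iT_{C_i}$ for the span of the differences of its points.

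Let $\mathcal J$ be the space of bilinear forms on $T_F$ spanned by

$$(w,w')\mapsto w_i(z)\,w_j'(z),\qquad i\ne j,\ z\in Z.$$

It is closed under transposition. For $J\in\mathcal J$, put $\ker J=\{w'\in T_F:J(\cdot,w')=0\}$. The Jacobian of the indifference conditions at $y\in X$ is

$$J_{g,y}(w,w')=\sum_{i\ne j}\partial_{w_i}\partial_{w'_j}G_i(y)=\sum_{i\ne j}\sum_zg_i(z)c(z)\,w_i(z)w_j'(z)\prod_{k\ne i,j}y_k(z).$$

It belongs to $\mathcal J$, and it depends on $g$ only through the functions $G_i$ on $X$.

**Step 1: Some $J\in\mathcal J$ has $\ker J\cap T_S=\{0\}$.**

Suppose not. For $e=(i,j,z)$ with $i\neq j$, let $a_e$ be the functional $w\mapsto w_i(z)$ on $T_F$, and let $b_e$ be the functional $w'\mapsto w'_j(z)$ on $T_S$. If both families were independent on a set of $\dim T_S$ indices, the sum of the corresponding forms would have no nonzero kernel vector in $T_S$. So the Fact gives a set $\mathcal E'$ with

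$$\operatorname{rank}\{a_e:e\in\mathcal E'\}+\operatorname{rank}\{b_e:e\notin\mathcal E'\}<\dim T_S.$$

For a subspace $Y\subseteq T_F$, let $\mathcal J(Y)$ be the span of the functionals $J(\cdot,w')$ on $T_F$, over $J\in\mathcal J$ and $w'\in Y$. Put

$$U=\{w'\in T_S:b_e(w')=0\text{ for all }e\notin\mathcal E'\}.$$

Then $\mathcal J(U)\subseteq\operatorname{span}\{a_e:e\in\mathcal E'\}$, so $\dim\mathcal J(U)<\dim U$.

Let $I\subseteq U$ be the subspace on which all functionals in $\mathcal J(U)$ vanish. Let $r$ be the dimension of the space of their restrictions to $U$. Then $\dim I=\dim U-r$. For $w\in U$ and $w'\in I$, we have $J(w,w')=J^{\top}(w',w)=0$. Thus $\mathcal J(I)$ consists of functionals in $\mathcal J(U)$ that vanish on $U$, and

$$\dim\mathcal J(I)\le\dim\mathcal J(U)-r<\dim I.$$

The linear map $w'\mapsto J_{g,x}(\cdot,w')$ sends $I$ into $\mathcal J(I)$. So there is a nonzero $d\in I$ with $J_{g,x}(\cdot,d)=0$. Since $d\in I\subseteq U$, we also have $J(d,d)=0$ for every $J\in\mathcal J$. That is,

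$$d_i(z)d_j(z)=0\qquad\text{for all }i\ne j\text{ and }z. \tag{B.1}$$

By (B.1), the outcome $\varphi(x+td)$ is affine in $t$. So is $G_i(w_i,x_{-i}+td_{-i})$ for each $w_i\in T_{F_i}$. This last function vanishes at $t=0$, and its slope is $J_{g,x}((w_i,0),d)=0$. Hence each receiver $i$ remains indifferent over $F_i$.

For small $|t|$, the vertices of $X_i$ outside $F_i$ remain strictly worse, and $x+td\in S$. So $x+td$ is an equilibrium for small $t$ of either sign. Identification makes $\varphi$ injective on $X$. Thus $o$ is the midpoint of two distinct equilibrium outcomes, a contradiction.

**Step 2: There are a face $C$ with $S\subseteq C\subseteq F$ and a form $J\in\mathcal J$ that is nondegenerate on $T_C\times T_C$.**

Let $\rho$ be the largest rank of a form in $\mathcal J$. Having rank $\rho$, and having the property in Step 1, are each expressed by the nonvanishing of some minor. Each holds somewhere, so each holds on an open dense subset of $\mathcal J$. Choose a form with both properties, and let $K$ be its kernel.

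Among the faces $C$ with $S\subseteq C\subseteq F$ and $T_C\cap K=\{0\}$, take a maximal one. We claim that $T_C+K=T_F$. If not, then $C\ne F$. The faces $C'$ of $F$ that contain $C$ and have one more dimension have spaces $T_{C'}$ that together span $T_F$. So one of them has $T_{C'}\not\subseteq T_C+K$, and hence $T_{C'}\cap K=\{0\}$. This contradicts maximality. It follows that $\dim T_C=\rho$.

The forms whose kernel meets $T_C$ trivially make up an open dense subset of $\mathcal J$, and so do their transposes. Choose $J$ in both sets. It has rank $\rho$, so $T_F=T_C\oplus\ker J^\top$. If $w'\in T_C$ and $J(\cdot,w')$ vanishes on $T_C$, it therefore vanishes on $T_F$. This forces $w'=0$, as required.

**Step 3: The outcome $o$ is accessible.**

Write $J(w,w')=\sum_{i\ne j}\sum_z\lambda_{ijz}w_i(z)w_j'(z)$. Let $\ell_i$ be a linear function whose set of maximizers on $X_i$ is $C_i$. For $x'$ in the relative interior of $C$ and $\epsilon>0$, define

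$$G_i'(y)=G_i(y)+\big[G_i(y_i,x_{-i})-G_i(y_i,x'_{-i})\big]+\epsilon\,\ell_i(y_i)+\epsilon\sum_{j\ne i}\sum_z\lambda_{ijz}\,y_i(z)\big(y_j(z)-x_j'(z)\big).$$

The added terms are linear combinations of the functions $y_i(z)$ and $y_i(z)y_j(z)$. Their coefficients tend to zero as $(x',\epsilon)\to(x,0)$. By identification, $G_i'=g_i'\cdot\varphi$ on $X$ for a game $g'$ that tends to $g$.

Against $x'_{-i}$, receiver $i$'s payoff in $g'$ is $G_i(y_i,x_{-i})+\epsilon\ell_i(y_i)$. Since $C_i\subseteq F_i$, its set of maximizers is exactly $C_i$. So $x'$ is an equilibrium of $g'$.

The Jacobian there is $J_{g',x'}=J_{g,x'}+\epsilon J$. Its determinant on $T_C\times T_C$ is a polynomial in $\epsilon$, and its leading coefficient is nonzero by Step 2. For each $x'$, we can thus choose an arbitrarily small $\epsilon$ at which the determinant is nonzero.

Apply the implicit function theorem to the conditions that each receiver $i$ is indifferent over $C_i$. Every game close to $g'$ has a solution in $C$ close to $x'$. The vertices outside $C_i$ remain strictly worse, so this solution is an equilibrium. Hence $\varphi(x')$ is essential in $g'$. Letting $(x',\epsilon)\to(x,0)$ gives $o\in O^*(g)$.

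Finally, the compact convex set $\operatorname{conv}O(g)$ is the convex hull of its extreme points. Corollary 1 gives generic robustness. ∎

### B.2 Necessary Condition Proof

*Proof of Proposition 2.* Suppose $i$ can preempt $j$. By changing $i$'s strategy at one information set at a time, we find pure profiles $s$ and $s'$ with two properties. They differ at a single information set $h_i$ of $i$. Some information set $h_j$ of $j$ has probability $\kappa>0$ under $s$ and probability zero under $s'$. Without chance moves, $\kappa=1$.

Call the actions of $s$ and $s'$ at $h_i$ *in* and *out*. Let $a$ be the action of $s$ at $h_j$, and let $b$ be another action there. Every path that reaches $h_j$ under $s$ has already passed through *in*, since otherwise it would also reach $h_j$ under $s'$. Let $Z_a$ be the set of terminal nodes whose path contains *in* and later $a$. Define $Z_b$ likewise.

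**Utilities.** Call the actions of $s$, together with *out* and $b$, *permitted*. Choose a nonconstant $\xi:\Omega\to[-1,1]$ with mean zero under $\mu_0$. Define $\bar u$ as follows:

- Receiver $i$ gets $1$ on $Z_a$ and $-\epsilon/2$ on $Z_b$.
- Receiver $j$ gets $\xi(\omega)$ on $Z_b$.
- All other payoffs are zero.
- In addition, each receiver pays $3$ for every nonpermitted action he takes.

Let $v$ be the indicator of $Z_b$. Consider any $u$ with $\|u-\bar u\|<\eta:=\kappa\epsilon/4$.

Apart from penalties, a receiver's payoffs differ by less than $2+2\eta<3$. So replacing his nonpermitted actions by permitted ones strictly benefits him whenever he would otherwise take one. In particular, only permitted actions occur on the path of a Nash equilibrium.

Let $o_a$, $o_b$ and $o_{\rm out}$ be the outcomes of $s$, of $s$ with $b$ in place of $a$, and of $s'$. If only permitted actions occur on the path, with probability $p$ of *in* and probability $q$ of $b$, the outcome is

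$$(1-p)\,o_{\rm out}+p(1-q)\,o_a+pq\,o_b.$$

The sender then gets $\kappa pq$. Define $D(u,\mu)=u_j(\mu)\cdot(o_b-o_a)$. Note that $D(\bar u,\mu)=\kappa\sum_\omega\mu(\omega)\xi(\omega)$.

**The ignorant sender.** Suppose a Nash equilibrium of $u(\mu)$ gives the sender a positive payoff, so that $p,q>0$. If $q=1$, choosing *in* gives receiver $i$ less than $-\kappa\epsilon/2+\eta=-\eta$. The strategy $s_i'$ gives him more than $-\eta$ whatever the others do. This contradicts $p>0$.

Hence $0<q<1$. Both $a$ and $b$ are then on the path, so receiver $j$ is indifferent and $D(u,\mu)=0$. We have shown that $V(u,\mu)=0$ unless $D(u,\mu)=0$.

For each $\mu$, the function $D(\cdot,\mu)$ is linear and nonzero. By Fubini's theorem, each policy yields zero at almost every $u$ in the open ball of radius $\eta$ around $\bar u$. Consequently $\mathrm{Guar}=0$ throughout this ball.

**The informed sender.** Suppose $D(u,\mu)=0$. Take $p=1$ and $q=1-\epsilon$, follow $s$ elsewhere, and choose any consistent beliefs. Both $h_i$ and $h_j$ are on the path. Receiver $j$ is indifferent between $a$ and $b$. Receiver $i$'s gain from *in* over *out* exceeds

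$$\kappa\big(\epsilon-(1-\epsilon)\epsilon/2\big)-2\eta>0.$$

No one-shot deviation to a nonpermitted action is profitable at any information set. Under perfect recall, a consistent assessment without profitable one-shot deviations is a sequential equilibrium (Hendon, Jacobsen and Sloth, 1996). Hence $V(u,\mu)\ge(1-\epsilon)\kappa$.

The affine function $D(\bar u,\cdot)$ is nonconstant and vanishes at the interior belief $\mu_0$. So $D(u,\cdot)$ has a zero that tends to $\mu_0$ as $u\to\bar u$. By completion, $\mathrm{Val}(u)\ge(1-\epsilon)^2\kappa$ on a smaller open ball. Intersecting it with the generic set of Theorem 2 gives the required open set. ∎

## Appendix C: Proof for Section 4

*Proof of Theorem 3.* The receivers have no private information. So consistent beliefs about the state are the Bayesian posteriors generated by the messages, even after deviations. A sequential equilibrium amounts to a Nash equilibrium of each stage game, given the continuation payoffs.

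For $p\in\Delta(\Omega\times Z)$, write $u_i\cdot p$ for receiver $i$'s expected utility. We define sets $E_h(u)$ and $R_h(u)$ of such distributions by backward recursion. At a terminal history $z$, both consist of all distributions on $\Omega\times\{z\}$. At any other history $h$, a family $(p_a)_{a\in A(h)}$ with a common marginal on $\Omega$ defines the stage game $g_i(a)=u_i\cdot p_a$. Ranging over such families, put

$$E_h(u)=\operatorname{conv}\Big\{\sum_ao(a)p_a:\ p_a\in E_{ha}(u),\ o\text{ is a Nash outcome of }g\Big\},$$

$$R_h(u)=\operatorname{conv}\Big\{\sum_ao(a)p_a:\ p_a\in R_{ha}(u),\ o\text{ is an essential Nash outcome of }g\Big\}.$$

Taking a convex combination corresponds to sending a message at $h$, by the splitting lemma (Aumann and Maschler, 1995). Backward induction gives four properties.

1. $E_h(u)$ is the set of distributions generated from $h$ by some initial belief, dynamic policy and equilibrium. The initial belief is the marginal on $\Omega$. Every belief occurs, since equilibria exist.
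2. $R_h\subseteq E_h$, both graphs are semialgebraic, and the graph of $E_h$ is closed. Here Carathéodory's theorem bounds the number of terms in the convex combinations.
3. Both sets depend only on the utilities following $h$. They are unchanged if a constant is added to all of one receiver's utilities following $h$.
4. Each $p\in R_h(u)$ is generated by a policy that, held fixed, has equilibrium distributions tending to $p$ as $u'\to u$. Indeed, by induction the continuation distributions can be chosen to converge. The stage games then converge, and their outcomes $o$ are essential.

We claim that, for generic $u$, the set $R_h(u)$ is dense in $E_h(u)$ at every $h$. This is clear at terminal histories. Suppose it holds at $u$ for every successor $ha$.

By convexity, it suffices to approximate a point $p=\sum_ao(a)p_a$ from the definition of $E_h(u)$. A simultaneous-move tree is identified by Lemma 2(d), after omitting the moves with only one action. So Proposition 1 writes $o$ as a mixture of accessible outcomes of the stage game $g$. By convexity again, we may assume that $o$ is accessible. Choose $(g^n,o^n)\to(g,o)$ with $o^n$ essential in $g^n$.

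The set $R_{ha}(u)$ is convex and dense in $E_{ha}(u)$, so it contains the relative interior of $E_{ha}(u)$. Since $E_{ha}(u)$ projects onto $\Delta(\Omega)$, its relative interior contains a point $p_a^\circ$ with uniform marginal. The points

$$p_a^n=(1-\tfrac1n)p_a+\tfrac1np_a^\circ$$

lie in $R_{ha}(u)$, have a common marginal, and converge to $p_a$.

Define $u^n$ by adding the constant $g_i^n(a)-u_i\cdot p_a^n$ to all of $i$'s utilities following $ha$, for each $i$ and $a$. Then $u^n\to u$. By property 3, $p_a^n\in R_{ha}(u^n)$, and the stage game that these points define at $u^n$ is $g^n$. Hence

$$\sum_ao^n(a)p_a^n\in R_h(u^n).$$

So $(u,p)$ lies in the closure of the graph of $R_h$. For generic $u$, Lemma 3 gives $p\in\operatorname{cl}R_h(u)$. There are finitely many histories, so the claim follows.

At the root, take $p\in E_h(u)$ with marginal $\mu_0$ that attains $\mathrm{Val}^{\rm dyn}(u)$. Since $\mu_0$ has full support, the relative interior of $E_h(u)$ contains a point with marginal $\mu_0$. Mixing $p$ with a little of this point gives an element of $R_h(u)$ with marginal $\mu_0$ and sender payoff above $\mathrm{Val}^{\rm dyn}(u)-\epsilon$. By property 4, one policy secures this bound at all $u'$ near $u$.

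Finally, $\mathrm{Val}^{\rm dyn}$ is upper semicontinuous because the graph of $E_h$ is closed. The policy's payoff at $u'$ is at most $\mathrm{Val}^{\rm dyn}(u')$, so both are within $\epsilon$ of $\mathrm{Val}^{\rm dyn}(u)$ for $u'$ near $u$. ∎

## References

Aumann, R. J. and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Bagwell, K. (1995). Commitment and observability in games. *Games and Economic Behavior* 8.

Blume, L. E. and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Celli, A., S. Coniglio and N. Gatti (2019). Bayesian persuasion with sequential games. arXiv:1908.00877.

Denti, T. and D. Ravid (2023). Robust predictions in games with rational inattention. arXiv:2306.09964.

Doval, L. and J. C. Ely (2020). Sequential information design. *Econometrica* 88.

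Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Gradwohl, R., F. Hu and R. Smorodinsky (2026). Robustness of persuasion to receiver preferences. arXiv:2605.28265.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory* 2.

Hendon, E., H. J. Jacobsen and B. Sloth (1996). The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kandori, M. and H. Matsushima (1998). Private observation, communication and collusion. *Econometrica* 66.

Kreps, D. M. and R. Wilson (1982). Sequential equilibria. *Econometrica* 50.

Lipnowski, E., D. Ravid and D. Shishkin (2024). Perfect Bayesian persuasion. arXiv:2402.06765.

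Lovász, L. (1989). Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática* 20.

Makris, M. and L. Renou (2023). Information design in multistage games. *Theoretical Economics* 18.

McKelvey, R. D. and A. McLennan (1997). The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory* 72.

Sekiguchi, T. (1997). Efficiency in repeated prisoner's dilemma with private monitoring. *Journal of Economic Theory* 76.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

von Stengel, B. and S. Zamir (2010). Leadership games with convex strategy sets. *Games and Economic Behavior* 69.

Wilson, R. (1987). Game-theoretic analyses of trading processes. In *Advances in Economic Theory: Fifth World Congress*. Cambridge University Press.

Wu, W.-T. and J.-H. Jiang (1962). Essential equilibrium points of n-person non-cooperative games. *Scientia Sinica* 11.
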